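# The Cost of Interpretable Approximations under General Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How complex must a Boolean combination of simple hypotheses be in order to approximate an interpretable concept with error $\varepsilon$? Bressan et al. (2024) study this question for arbitrary *graded complexity measures*. They state that a constant suffices when the base class has finite VC dimension, and that a polynomial in $1/\varepsilon$ suffices in general. We show that the first statement fails for every infinite VC class and that the second can be improved exponentially. In both cases the worst-case rate is $\Theta(M(\log\frac1\varepsilon))$, where $M(n)$ is the De Morgan formula size of majority on $n$ bits with a constant gap. We then prove that $M$ is superlinear. The worst-case rate is therefore at most $O(\log^2\frac1\varepsilon)$ and at least $\log\frac1\varepsilon\cdot 2^{\Omega((\log\log\frac1\varepsilon)^{1/3})}$, so the logarithmic guarantee known for tree depth does not extend to general representations. The lower bound rests on a structural theorem: every formula with $s$ leaves can be made constant by fixing $s/2^{\Omega((\log s)^{1/3})}$ variables. We complement it with formulas that require fixing $s/2^{O(\sqrt{\log s})}$ variables, although $\sqrt s$ always suffice without negations. For two variants of the axioms we find the rates explicitly: they are $\Theta(\log^2\frac1\varepsilon)$ and $\Theta(\log\log\frac1\varepsilon)$.

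**Keywords:** interpretability, boosting, formula size, approximate majority

## 1. Introduction

A standard way to explain a classifier is to approximate it by a small combination of simple rules. Bressan et al. (2024) asked how the size of this combination must grow as the permitted error $\varepsilon$ shrinks. For decision trees over a base class $\mathcal H$ they found a collapse. If the depth obeys any bound that does not depend on the data distribution, then it is $O(\log\frac1\varepsilon)$. If moreover $\mathcal H$ has finite VC dimension, then it is bounded by a constant.

Depth is only one way to measure an explanation, so the same paper introduces *graded complexity measures*. These are the measures under which a union, an intersection or a complement costs at most one unit more than its arguments together. Formula size and circuit size are examples. The collapse is stated for all graded measures, with a constant rate for VC classes and a rate polynomial in $1/\varepsilon$ for other classes. This leaves an exponential distance between the guarantee for trees and the general guarantee. We ask how much of that distance is real.

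The answer is governed by one Boolean problem. In *gap majority*, at least seven eighths of the input bits are promised to agree, and the task is to output their common value. Up to constant factors, we prove the following.

> **Worst-case cost of error $\varepsilon$ = Formula size of gap majority on $\log(1/\varepsilon)$ bits.**

A classical construction bounds the right-hand side by $O(\log^2\frac1\varepsilon)$. The guarantee for trees would extend to all graded measures exactly if gap majority had formulas of linear size. Our main technical result is that it does not.

### 1.1. Contributions

**The worst-case rate (Section 5).** Let $M(n)$ be the formula size of gap majority. Under every graded measure, every interpretable concept is uniformly interpretable at rate $O(M(\log\frac1\varepsilon))$. Conversely, every infinite VC class, such as the thresholds on the line, admits a concept, a graded measure and a single distribution that attain this rate. In particular, the constant rate stated by Bressan et al. (2024, Section 7) for VC classes needs an additional hypothesis. Their results on tree depth are unaffected. Without the axiom for complements, the worst-case rate is $\Theta(\log^2\frac1\varepsilon)$. Under the stronger axiom of their Appendix C, where the bound $O(\log\frac1\varepsilon)$ is given, it is $\Theta(\log\log\frac1\varepsilon)$.

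**A superlinear bound (Section 6).** Every De Morgan formula with $s$ leaves becomes constant after a suitable assignment to $s/2^{\Omega((\log s)^{1/3})}$ variables. Hence $M(n)\ge n\,2^{\Omega((\log n)^{1/3})}$, with no restriction on depth, negations or repeated variables.

**Formulas that are hard to fix (Section 7).** A monotone formula can always be made constant by fixing $\sqrt s$ variables. The same bound for all formulas would give $M(n)=\Theta(n^2)$. We show that it is far from true: some formulas require $s/2^{O(\sqrt{\log s})}$ variables. So the structural theorem is optimal apart from the exponent $1/3$, which cannot be raised beyond $1/2$.

We do not determine the order of $M(n)$. It remains open between $n\,2^{\Omega((\log n)^{1/3})}$ and $O(n^2)$.

## 2. Related Work

The framework is due to Bressan et al. (2024), whose bounds are the only ones we know for graded measures. We reuse their argument that mixes a sequence of hard distributions into one. Our upper bounds combine known tools: boosting by reweighting (Freund, 1995), in the form that guarantees a margin (Schapire et al., 1998), and error reduction by formulas (Moore and Shannon, 1956; Valiant, 1984). A polylogarithmic bound with a larger exponent could also be derived from the recursive booster of Schapire (1990). Alon et al. (2023) study how the aggregation rule affects the number of weak hypotheses needed, as a function of their advantage. Here the advantage is constant, and the cost lies in the aggregation rule itself.

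Moore and Shannon (1956) proved that a monotone contact network has size at least its length times its width. This gives a quadratic lower bound for monotone formulas computing gap majority. Boppana (1985) and Dubiner and Zwick (1997) proved lower bounds for amplification by read-once formulas. Gap majority, also called approximate or promise majority, has been studied extensively in constant depth since Ajtai (1983). In particular, Cook (2020) gives superquadratic lower bounds in depth three.

For unrestricted formulas, the bounds of Khrapchenko (1971) and Fischer et al. (1982) for exact majority use inputs close to the threshold, which the promise excludes. Shrinkage (Subbotovskaya, 1961; Håstad, 1998) yields superlinear bounds by fixing almost all variables, after which gap majority may be constant. We know of no earlier superlinear lower bound for gap majority against unrestricted De Morgan formulas.

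Functions that stay nonconstant under all small restrictions are known as bit-fixing dispersers. They relax the resilient functions of Chor et al. (1985). The gadget in Section 7 is analyzed by a standard peeling argument on sparse expanders, of the kind used for expander codes (Sipser and Spielman, 1996).

## 3. Preliminaries and Notation

Let $X$ be a domain and $\mathcal H\subseteq 2^X$ a class of measurable sets. We write $\operatorname{Alg}(\mathcal H)$ for the algebra generated by $\mathcal H$ and identify sets with their indicator functions. A *VC class* is a class of finite VC dimension. For a measurable concept $c\subseteq X$ and a distribution $P$, the loss of $f$ is $L_P(f,c)=P(f\triangle c)$. Logarithms are binary, $[n]=\{1,\dots,n\}$, and
$$n_\varepsilon=\lceil\log(1/\varepsilon)\rceil .$$

A *formula* is a binary tree whose internal nodes are labeled $\wedge$ or $\vee$ and whose leaves are labeled by variables, negated variables or constants. It is *monotone* if no variable is negated. We write $|F|$ for the number of leaves of $F$. For a nonconstant Boolean function $f$, let $\operatorname{size}(f)$ be the least number of leaves of a formula computing $f$. For constant $f$, let $\operatorname{size}(f)=0$. Constant leaves can be eliminated, so a formula with $s$ nonconstant leaves computes a function of size at most $s$.

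A *restriction* $\rho$ assigns values to some variables. Their number is $|\rho|$, and $f|_\rho$ is the resulting function of the other variables. The *fixing number* of $f$, also known as its minimum certificate size, is
$$\operatorname{fix}(f)=\min\{|\rho| : f|_\rho\text{ is constant}\}.$$
Here "constant" refers to the function computed, whether or not this is visible from a formula for it.

## 4. Graded Measures and Gap Majority

We consider three sets of axioms. The second is the definition of Bressan et al. (2024), and the third adds the condition from their Appendix C.

**Definition 1 (Complexity measures).** Consider the following conditions on a function $\Gamma\colon\operatorname{Alg}(\mathcal H)\to\mathbb N$, for all $h\in\mathcal H$ and all $f,g\in\operatorname{Alg}(\mathcal H)$.

- (G1) $\Gamma(h)=0$.
- (G2) Both $\Gamma(f\cup g)$ and $\Gamma(f\cap g)$ are at most $1+\Gamma(f)+\Gamma(g)$.
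- (G3) $\Gamma(X\setminus f)\le1+\Gamma(f)$.
- (G4) $\Gamma(f\cup g)\le1+\max\{\Gamma(f),\Gamma(g)\}$.

We call $\Gamma$ *positively graded* if it satisfies (G1)–(G2), *graded* if it satisfies (G1)–(G3), and *max-graded* if it satisfies (G1)–(G4).

For example, the least number of binary gates in a formula over $\mathcal H$ is graded, and the least depth of such a formula is max-graded. Decision tree depth does not satisfy (G4) in general, despite a remark to that effect in the appendix just cited. Indeed, the disjunction of $2d$ Boolean features needs tree depth $2d$, although it is a union of two trees of depth $d$.

Let $\Gamma^c_{\mathcal H}(\varepsilon\mid P)$ be the infimum of $\Gamma(f)$ over all $f\in\operatorname{Alg}(\mathcal H)$ with $L_P(f,c)\le\varepsilon$.

**Definition 2 (Interpretability; Bressan et al., 2024).** A concept $c$ is *interpretable* under $\Gamma$ if there is a function $r\colon(0,1]\to\mathbb N$ with the following property: for each $P$, we have $\Gamma^c_{\mathcal H}(\varepsilon\mid P)\le r(\varepsilon)$ for all sufficiently small $\varepsilon$. It is *uniformly interpretable* at rate $r$ if the inequality holds for all $P$ and all $\varepsilon$.

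**Definition 3 (Gap majority).** Let $Q_n$ be the set of strings in $\{0,1\}^n$ with at most $n/8$ ones or at most $n/8$ zeros. A formula *computes gap majority* on $n$ bits if it outputs the majority bit $\operatorname{maj}(z)$ on every $z\in Q_n$. We let $M(n)$ be the least number of leaves of such a formula.

Let $T_0$ be a single variable, and let $T_{t+1}=(T_t\vee T_t)\wedge(T_t\vee T_t)$, where the four copies use disjoint variables. Thus $T_t$ is monotone, with $4^t$ leaves and depth $2t$. The next lemma collects standard facts that go back to Moore and Shannon (1956) and Valiant (1984). It is proved in Appendix A.

**Lemma 4.**

(a) *Let $b\in\{0,1\}$. If the inputs of $T_t$ are independent and each differs from $b$ with probability at most $1/8$, then the output differs from $b$ with probability at most $2^{-2^t-2}$.*

(b) *For $t=\lceil\log n\rceil$, some relabeling of the leaves of $T_t$ by variables computes gap majority on $n$ bits. In particular, $M(n)\le4n^2$.*

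(c) *If $m\le3n$, then $M(m)\le1024\,M(n)$.*

(d) *If $F$ computes gap majority on $n$ bits, then $|F|\ge\operatorname{fix}(F)>n/8$. If $F$ is also monotone, then $|F|>n^2/64$.*

## 5. The Worst-Case Rate

For each set of axioms, our main result identifies the best rate that can be guaranteed. It also shows that finite VC dimension does not improve that rate.

**Theorem 5 (Worst-case rates).** *Fix a type of measure and the corresponding function $R$:*

| Type of measure | $R(n)$ |
|---|---|
| positively graded | $n^2$ |
| graded | $M(n)$ |
| max-graded | $1+\log n$ |

(1) *Let $\mathcal H$ be any class and $\Gamma$ any measure of this type. If $c$ is interpretable under $\Gamma$, then there is a constant $C$ such that*
$$\Gamma^c_{\mathcal H}(\varepsilon\mid P)\le C\,R(n_\varepsilon)\qquad\text{for all }P\text{ and all }0<\varepsilon\le\tfrac12 .$$

(2) *Let $\mathcal H$ be any infinite VC class. There are a measure $\Gamma$ of this type, a concept $c$ that is uniformly interpretable under $\Gamma$, and a distribution $P^*$ such that*
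$$\Gamma^c_{\mathcal H}(\varepsilon\mid P^*)\ge\kappa\,R(n_\varepsilon)\qquad\text{for all }0<\varepsilon\le\varepsilon_0 ,$$
*where $\kappa,\varepsilon_0>0$ are absolute constants.*

Combining the theorem with Lemma 4(b) and with Corollary 9 below gives explicit bounds.

**Corollary 6.** *Under a graded measure, every interpretable concept is uniformly interpretable at rate $O(\log^2\frac1\varepsilon)$. For every infinite VC class, there are a graded measure, a uniformly interpretable concept and a distribution for which the complexity is at least*
$$\log\tfrac1\varepsilon\cdot2^{\Omega\left((\log\log\frac1\varepsilon)^{1/3}\right)}.$$

If $\mathcal H$ is finite, then so is $\operatorname{Alg}(\mathcal H)$, and every measure is bounded. So a VC class has the constant-rate collapse under all graded measures if and only if it is finite.

The step that fails in Bressan et al. (2024, Section 7) is the use of uniform convergence for the class $\{f:\Gamma(f)\le k\}$. The axioms bound $\Gamma$ only from above, so this class can have infinite VC dimension even when $\mathcal H$ does not. Their argument is valid if these classes are assumed to be VC classes. That assumption holds for formula size and circuit size over a VC class.

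For part (1), boosting produces $n_\varepsilon$ approximations whose votes satisfy the gap promise on almost all of the domain. For part (2), we embed every instance of gap majority in $X$ and declare its input bits to be cheap. The members of $\mathcal H$ have complexity zero by (G1), so we must prevent them from helping. We do so by repeating each instance many times in random positions, using the following lemma. Its proof is also in Appendix A.

Given points $(x_i)_{i\in I}$ and hypotheses $h_1,\dots,h_\ell$, a *cell* is a class of the partition of $I$ according to the value of $(h_1(x_i),\dots,h_\ell(x_i))$.

**Lemma 7.** *Let $\mathcal H$ be a VC class, let $n\ge1$, and let $\ell=4n^2$. There is an integer $N_n$ such that any points $(x_i)_{i\in I}$ with $|I|=N_n$ can be given strings $z_i\in Q_n$ with the following property. For all $h_1,\dots,h_\ell\in\mathcal H$, every cell $J$ with $|J|\ge2^{-\ell-1}N_n$, and every $z\in Q_n$, at least $2^{-n-1}|J|$ indices $i\in J$ have $z_i=z$.*

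**Proof of Theorem 5.**

*Part (1).* Let $r$ be as in Definition 2 and put $\delta=2^{-16}$. We first show, following Bressan et al. (2024), that
$$k=\sup_P\Gamma^c_{\mathcal H}(\delta\mid P)<\infty .$$
Otherwise, for each $m\ge1$ choose $P_m$ with $\Gamma^c_{\mathcal H}(\delta\mid P_m)>r(2^{-m}\delta)$, and let $P=\sum_m2^{-m}P_m$. Loss at most $2^{-m}\delta$ under $P$ implies loss at most $\delta$ under $P_m$. Hence $\Gamma^c_{\mathcal H}(2^{-m}\delta\mid P)>r(2^{-m}\delta)$ for every $m$, contradicting the choice of $r$.

Now fix $P$ and $\varepsilon$, and let $n=n_\varepsilon$. We choose $f_1,\dots,f_n$ in turn. Let $e_t(x)$ be the number of $i\le t$ with $f_i(x)\ne c(x)$, and let $W_t=\mathbb E_P[2^{16e_t}]$, so that $W_0=1$. Choose $f_{t+1}$ with $\Gamma(f_{t+1})\le k$ and with loss at most $\delta$ under the distribution that has density $2^{16e_t}/W_t$ with respect to $P$. Then
$$W_{t+1}\le\bigl(1+(2^{16}-1)\delta\bigr)W_t\le2W_t .$$
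By Markov's inequality, $P(e_n>n/8)\le2^n/2^{2n}\le\varepsilon$. So if $F$ computes gap majority on $n$ bits, then $f=F(f_1,\dots,f_n)$ has $L_P(f,c)\le\varepsilon$.

It remains to choose $F$. If $\Gamma$ is graded, a smallest $F$ gives $\Gamma(f)\le(k+2)M(n)$. If $\Gamma$ is positively graded, the monotone formula of Lemma 4(b) gives $\Gamma(f)\le4(k+1)n^2$. If $\Gamma$ is max-graded, then (G3), (G4) and De Morgan's law give $\Gamma(g\cap g')\le3+\max\{\Gamma(g),\Gamma(g')\}$. The same monotone formula then gives $\Gamma(f)\le k+4\lceil\log n\rceil$.

*Part (2): the construction.* The infinite algebra $\operatorname{Alg}(\mathcal H)$ contains pairwise disjoint nonempty sets $A_1,A_2,\dots$. To see this, call a member *rich* if infinitely many members are contained in it. The set $X$ is rich. A rich set splits into two nonempty members, at least one of which is rich. Put the other one aside and repeat.

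Pick a point $x_i\in A_i$ for each $i$. Partition the positive integers into sets $I_1,I_2,\dots$ with $|I_n|=N_n$. For $i\in I_n$, let $z_i\in Q_n$ be given by Lemma 7. The concept is
$$c=\bigcup\{A_i:\operatorname{maj}(z_i)=1\}.$$
For each $m\ge1$ and each $j=(j_1,\dots,j_m)\in[1]\times\dots\times[m]$, let
$$D_j=\bigcup\{A_i: i\in I_n\text{ for some }n\le m,\text{ and }z_i(j_n)=1\}.$$
This is a finite union, so $D_j\in\operatorname{Alg}(\mathcal H)$. Let $\mathcal D$ be the family of all these sets.

Consider formulas whose leaves are members of $\mathcal H\cup\mathcal D$ or their complements. Every $f\in\operatorname{Alg}(\mathcal H)$ has such a formula, even one that does not use $\mathcal D$. We define $\Gamma(f)$ as follows.

- In the graded case, it is the least number of leaves of such a formula for $f$, minus one.
- In the positively graded case, it is the same, except that leaves from $\mathcal D$ may not be complemented.
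- In the max-graded case, it is the least depth of such a formula for $f$.

The required axioms are immediate, with De Morgan's laws giving (G3). Finally, let $P_n$ be uniform on $\{x_i:i\in I_n\}$, and let $P^*=\sum_{n\ge1}2^{-n}P_n$.

*The concept is uniformly interpretable.* Fix $P$ and $\varepsilon\le1/2$. Since the $A_i$ are disjoint, there is an $m$ for which $E=\bigcup_{n>m}\bigcup_{i\in I_n}A_i$ has $P(E)\le\varepsilon/2$. Draw $j$ uniformly from $[1]\times\dots\times[m]$. For every $x\notin E$, we have $D_j(x)\ne c(x)$ with probability at most $1/8$. This includes the points outside all the $A_i$, where both values are $0$.

Place independent copies of $D_j$ at the leaves of $T_t$, where $t=\lceil\log n_\varepsilon\rceil$. By Lemma 4(a), the expected loss is at most $\varepsilon/4+\varepsilon/2$. So some outcome has loss at most $\varepsilon$, and its complexity is at most $4^t$ under each of the three measures.

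*The lower bound.* Let $F$ be a formula over $\mathcal H\cup\mathcal D$ with $|F|\le\ell=4n^2$ and $L_{P^*}(F,c)<2^{-2n-2}$. Then $L_{P_n}(F,c)<2^{-n-2}$. We show that $F$ yields a formula for gap majority on $n$ bits.

List the members of $\mathcal H$ used by $F$, and pad the list to length $\ell$. The list splits $I_n$ into at most $2^\ell$ cells. Call a cell *large* if it has at least $2^{-\ell-1}N_n$ elements. The large cells cover at least half of $I_n$.

For a cell $J$, form $F_J$ from $F$ by two replacements. Each leaf from $\mathcal H$ becomes its constant value on $J$. Each $D_j$ becomes the variable $z(j_n)$, or the constant $0$ if $j$ has fewer than $n$ entries. Then $F(x_i)=F_J(z_i)$ for all $i\in J$.

Suppose that $F_J$ errs on some string of $Q_n$ for every large cell $J$. Then Lemma 7 gives $L_{P_n}(F,c)\ge\frac12\cdot2^{-n-1}$, a contradiction. So some $F_J$ computes gap majority. It has the same tree as $F$, and it is monotone if no leaf from $\mathcal D$ is complemented.

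By Lemma 4(d), every formula $F$ with $L_{P^*}(F,c)<2^{-2n-2}$ therefore has the following properties.

- It has at least $M(n)$ leaves.
- It has more than $n^2/64$ leaves if no leaf from $\mathcal D$ is complemented.
- It has depth more than $\log(n/8)$.

We proved these for $|F|\le4n^2$. They hold trivially for larger $F$, since $M(n)\le4n^2$.

Given $\varepsilon$ with $n_\varepsilon\ge15$, take $n=\lfloor(n_\varepsilon-4)/2\rfloor$. Then $\varepsilon<2^{-2n-2}$ and $n_\varepsilon\le3n$. By Lemma 4(c), the quantity $\Gamma^c_{\mathcal H}(\varepsilon\mid P^*)$ is at least
$$\frac{M(n_\varepsilon)}{1024}-1,\qquad\frac{n_\varepsilon^2}{576}-1,\qquad\log\frac{n_\varepsilon}{24}$$
in the graded, positively graded and max-graded cases, respectively. Since $R(n)\to\infty$, this proves part (2). ∎

The graded measure in this proof is ordinary formula size over the class $\mathcal H\cup\mathcal D$, which generates the same algebra as $\mathcal H$. So for classes of infinite VC dimension, the lower bound holds for formula size itself.

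## 6. A Superlinear Bound for Gap Majority

The only property of gap majority that we use is that its fixing number is linear.

**Theorem 8 (Fixing a formula).** *If a Boolean function $f$ has a formula with $s$ leaves, then*
$$\operatorname{fix}(f)\le12\,s\cdot2^{-(\frac13\log s)^{1/3}}.$$

**Corollary 9.** *For $n\ge8$,*
$$M(n)\ge\frac n{96}\cdot2^{(\frac13\log\frac n8)^{1/3}}.$$

**Proof.** Apply Theorem 8 to a formula for gap majority with $s=M(n)$ leaves. By Lemma 4(d), both its fixing number and $s$ exceed $n/8$. ∎

The difficulty in Theorem 8 is that subformulas share variables, so cheap ways of fixing two of them may conflict. We use two operations that cannot cause conflicts. The first makes subformulas constant one after another and accepts whichever values result. The second reads all its values from one complete assignment.

The first operation saves variables in pieces of the formula that are close to a single large conjunction or disjunction. The second saves variables in all other pieces. We alternate between them over many scales.

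We begin by balancing the formula, using the gate elimination of Subbotovskaya (1961). A formula is *$K$-balanced* if $|G'|\le K|G|$ whenever the subformula $G$ is a child of the subformula $G'$.

**Lemma 10.** *Let $K\ge2$ and $\operatorname{size}(f)\le s$. There is a restriction $\rho$ with $|\rho|\le s/K$ such that $f|_\rho$ is constant or has a $K$-balanced formula with at most $s$ leaves.*

**Proof.** Choose $\rho$ to minimize $\operatorname{size}(f|_\rho)+K|\rho|$. Comparison with the empty restriction shows that the minimum is at most $s$. Suppose that $f|_\rho$ is not constant, and take a smallest formula for it. None of its subformulas computes a constant.

Let $G$ be a child of $G'$. By fixing the at most $|G|$ variables of $G$, we can give $G$ the value $1$ if $G'$ is a disjunction, and the value $0$ if $G'$ is a conjunction. This makes $G'$ constant and lowers the size by at least $|G'|$. The choice of $\rho$ implies $|G'|\le K|G|$. ∎

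For the next two lemmas, let $k\ge1$ be an integer, let $K=2^k$, and let $F$ be a $K$-balanced formula with $|F|>K^{2k^2}$.

For $0\le j\le k^2$, a *$j$-block* is a maximal subformula of $F$ with at most $K^{2j}$ leaves. The $j$-blocks partition the leaves of $F$. The parent of a $j$-block $B$ has more than $K^{2j}$ leaves, so
$$K^{2j-1}<|B|\le K^{2j}.\tag{1}$$
For $j\ge1$, the *parts* of $B$ are the $(j-1)$-blocks inside it. They partition its leaves.

Define
$$u_j=\max_{B,\rho}\frac{\operatorname{fix}(B|_\rho)}{|B|},$$
where $B$ ranges over the $j$-blocks and $\rho$ over all restrictions. Blocks and their sizes always refer to the original tree $F$, which we do not simplify after restricting.

Clearly $u_0\le1$. Starting from any restriction, we can make any collection of $j$-blocks constant, one after another. The number of further variables fixed is at most $u_j$ times the total size of these blocks. Applying this to the parts of a block shows that $u_j\le u_{j-1}$.

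A *$1$-witness* of a block $B$ is a set of parts obtained by descending from the root of $B$. The descent enters both children of each $\wedge$ gate, enters one child of each $\vee$ gate, and stops on reaching a part. A *$0$-witness* is defined with the two gates exchanged. On any input, $B$ has value $b$ if and only if all parts in some $b$-witness have value $b$.

We call $B$ *flat* if the parts in some witness have total size more than $|B|/2$. This is a property of the tree alone.

**Lemma 11.** *If $B$ is a flat $j$-block with $j\ge1$, then for every restriction $\rho$,*
$$\operatorname{fix}(B|_\rho)\le\Bigl(\frac{u_{j-1}}2+\frac1K\Bigr)|B|.$$

**Proof.** By symmetry, assume that the large witness is a $1$-witness. Make all parts outside it constant. This fixes at most $u_{j-1}|B|/2$ further variables.

At each $\vee$ gate visited by the descent, the child that was not entered is now constant. So the gate either equals $1$ or equals its other child. Consequently $B$ now computes the conjunction of some of the parts in the witness, where an empty conjunction equals $1$.

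If this function is not constant, then one of those parts can take the value $0$. Fixing the free variables of that part accordingly makes $B$ equal to $0$. By (1), there are at most $K^{2j-2}<|B|/K$ such variables. ∎

**Lemma 12.** *If $0\le j\le k^2-k$, then $u_{j+k}\le u_j/2+2/K$.*

**Proof.** Let $B$ be a $(j+k)$-block and $\rho$ a restriction. Consider the flat $i$-blocks contained in $B$ with $j<i\le j+k$, including $B$ itself if it is flat. *Mark* those that are maximal under inclusion. The marked blocks have disjoint sets of leaves.

Make the marked blocks constant, one after another. By Lemma 11 and the inequality $u_{i-1}\le u_j$, this fixes at most $(u_j/2+1/K)|B|$ further variables. Let $\rho'$ be the resulting restriction, and let $x$ be any complete assignment that extends $\rho'$.

We claim the following for every $i$-block $C$ in $B$, with $j\le i\le j+k$, that is not strictly contained in a marked block. There is a set of at most $2^{j-i}|C|$ variables such that giving them their values in $x$ makes $C|_{\rho'}$ constant. That constant is necessarily $C(x)$.

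We use induction on $i$. For $i=j$, take all variables of $C$. Now let $i>j$. If $C$ is flat, then it is marked, and the empty set works.

Otherwise, take a $C(x)$-witness of $C$ whose parts all have value $C(x)$ at $x$. Their total size is at most $|C|/2$, and none is strictly contained in a marked block. Take the union of the sets that the induction hypothesis provides for these parts. All values come from $x$, so there are no conflicts, and every part in the witness is forced to equal $C(x)$. This forces $C$. The union has at most $2^{j-i+1}\cdot|C|/2$ variables, which proves the claim.

For $C=B$, the claim shows that $2^{-k}|B|=|B|/K$ more variables suffice to make $B$ constant. ∎

**Proof of Theorem 8.** Let $k=\lfloor(\frac13\log s)^{1/3}\rfloor$ and $K=2^k$. It suffices to show that $\operatorname{fix}(f)\le6s/K$. This is trivial for $k=0$, so assume $k\ge1$.

By Lemma 10, after fixing at most $s/K$ variables we are left with either a constant or a $K$-balanced formula $F$ with $|F|\le s$. In the first case we are done.

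If $|F|\le K^{2k^2}=2^{2k^3}$, fix all variables of $F$. Since $s\ge2^{3k^3}$, there are at most $s/K$ of them.

Otherwise, $k$ applications of Lemma 12 give
$$u_{k^2}\le2^{-k}+\frac2K\Bigl(1+\frac12+\frac14+\cdots\Bigr)=\frac5K .$$
So at most $5s/K$ variables suffice to make all $k^2$-blocks constant, and with them $F$. In every case we fix at most $6s/K$ variables in total. ∎

## 7. Formulas That Are Hard to Fix

The quadratic bound for monotone formulas comes from the inequality $\operatorname{fix}(F)\le\sqrt{|F|}$ (see Appendix A). We now show that, with negations, no bound of the form $O(|F|^{1-\delta})$ holds for any $\delta>0$.

**Theorem 13 (Near-linear fixing number).** *For every $s\ge1$, there is a formula $F$ with at most $s$ leaves such that*
$$\operatorname{fix}(F)\ge s\cdot2^{-17\sqrt{\log s}-15}.$$

We compose a gadget of linear size with itself. Forcing the gadget to $1$ takes many ones, and forcing it to $0$ with zeros alone takes many zeros. It can be forced to $0$ by few inputs, but only if one of them is a one. After composition, that single one is already expensive.

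**Lemma 14.** *For every integer $r\ge1$, there is a formula $G$ on $400r$ variables, with at most $2^{14}r$ leaves, such that:*

(i) *every input accepted by $G$ has more than $r$ ones;*

(ii) *for every set $Z$ of at most $r$ variables, $G$ accepts some input that is zero on $Z$.*

**Proof.** Let $m=400r$. Form a directed multigraph on $[m]$ by giving each vertex five outgoing arcs with independent uniform heads. Loops are allowed. For $1\le t\le2r$, the probability that some set of $t$ vertices spans at least $2t$ arcs is at most
$$\binom mt\binom{5t}{2t}\Bigl(\frac tm\Bigr)^{2t}\le\Bigl(\frac{32\,e\,t}m\Bigr)^t\le0.44^{\,t}.$$
These bounds sum to less than $1$. So we can fix a graph in which every nonempty set $U$ of at most $2r$ vertices spans fewer than $2|U|$ arcs.

Write $v(i,1),\dots,v(i,5)$ for the heads of the arcs leaving $i$, and define
$$G(y)=\Bigl(\bigvee_{i\in[m]}y_i\Bigr)\wedge\bigwedge_{i\in[m]}\Bigl(\neg y_i\vee\bigvee_{1\le p<q\le5}\bigl(y_{v(i,p)}\wedge y_{v(i,q)}\bigr)\Bigr).$$
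This formula has $22m\le2^{14}r$ leaves. It accepts the indicator of a set $U$ exactly when $U$ is nonempty and every vertex of $U$ sends at least two arcs into $U$. Such a set spans at least $2|U|$ arcs, so $|U|>2r$. This proves (i).

For (ii), enlarge $Z$ to exactly $r$ vertices. As long as some vertex outside the current set sends at least four arcs into it, add that vertex. After $r$ additions we would have $2r$ vertices spanning at least $4r$ arcs, which is impossible. So the process stops with fewer than $2r$ vertices. The complement $U$ of the final set is nonempty and avoids $Z$, and each of its vertices sends at least two arcs into $U$. ∎

**Proof of Theorem 13.** Let $d\ge0$ be the largest integer with $d^2+14d\le\log s$. Take $G$ from Lemma 14 with $r=2^d$. Let $F_0$ be a variable, and let $F_t$ be $G$ applied to copies of $F_{t-1}$ on disjoint sets of variables. After pushing negations to the leaves, we have
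$$|F_d|\le(2^{14}r)^d=2^{d^2+14d}\le s .$$

Let $a_t$ and $b_t$ be the least sizes of restrictions that force $F_t$ to equal $1$ and $0$, respectively. Thus $a_0=b_0=1$. The copies of $F_{t-1}$ have disjoint variables. So under any restriction, the copies that are not forced can be given any combination of values.

Suppose that a restriction forces $F_t=1$. Extend it so that every copy not forced to $1$ takes the value $0$. By (i), more than $r$ copies were forced to $1$. Hence $a_t\ge r\,a_{t-1}$.

Suppose that a restriction forces $F_t=0$. If it forces some copy to $1$, then it fixes at least $a_{t-1}$ variables. If it forces no copy to $1$, then by (ii) it must force more than $r$ copies to $0$. Hence
$$b_t\ge\min\{a_{t-1},\;r\,b_{t-1}\}.$$

By induction, $a_t\ge r^t$ and $b_t\ge r^{t-1}$. Therefore $\operatorname{fix}(F_d)\ge2^{d^2-d}$. The choice of $d$ gives $\log s<d^2+16d+15$ and $d\le\sqrt{\log s}$, and the theorem follows. ∎

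Theorem 13 shows that a linear fixing number alone cannot imply $M(n)\ge n^{1+\delta}$ for any $\delta>0$. Such a bound would need a further property of gap majority, for instance that it is constant on two large Hamming balls. By Theorem 5, the rate $O(\log^2\frac1\varepsilon)$ is optimal for graded measures if and only if $M(n)=\Omega(n^2)$. We leave this question open.

## References

M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 1983.

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2023.

R. B. Boppana. Amplification of probabilistic Boolean formulas. In *FOCS*, 1985.

M. Bressan, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. A theory of interpretable approximations. In *COLT*, 2024. arXiv:2406.10529.

B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky. The bit extraction problem or $t$-resilient functions. In *FOCS*, 1985.

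J. Cook. Size bounds on low depth circuits for promise majority. ECCC Report TR20-122, 2020.

M. Dubiner and U. Zwick. Amplification by read-once formulas. *SIAM Journal on Computing*, 1997.

M. J. Fischer, A. R. Meyer, and M. S. Paterson. $\Omega(n\log n)$ lower bounds on length of Boolean formulas. *SIAM Journal on Computing*, 1982.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

J. Håstad. The shrinkage exponent of De Morgan formulas is 2. *SIAM Journal on Computing*, 1998.

V. M. Khrapchenko. A method of determining lower bounds for the complexity of $\Pi$-schemes. *Matematicheskie Zametki*, 1971.

E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

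R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.

B. A. Subbotovskaya. Realizations of linear functions by formulas using $\vee$, $\&$, $-$. *Doklady Akademii Nauk SSSR*, 1961.

L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.

## Appendix A. Proofs of the Auxiliary Lemmas

**Proof of Lemma 4.**

(a) Suppose that each of the four copies of $T_t$ in $T_{t+1}$ differs from $b$ with probability at most $p$, independently. The output then differs from $b$ with probability at most $2p^2$ if $b=1$, and at most $4p^2$ if $b=0$. The claim follows by induction, since $2^{-2^0-2}=1/8$ and $4(2^{-2^t-2})^2=2^{-2^{t+1}-2}$.

(b) Label each leaf of $T_t$ independently with a uniformly random one of the $n$ variables. By (a), the formula errs on a given $z\in Q_n$ with probability at most $2^{-n-2}$. A union bound over $Q_n$ gives a labeling that never errs. The number of leaves is $4^t\le4n^2$.

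(c) Take a smallest formula for gap majority on $n$ bits. For each of its variables, draw an independent copy of $T_5$ whose leaves are independent and uniform among $m$ new variables. Substitute that copy for every occurrence of the variable. After pushing negations to the leaves, the result has $1024\,M(n)$ leaves.

On a given $z\in Q_m$, each copy differs from $\operatorname{maj}(z)$ with probability at most $2^{-34}$. So more than $n/8$ copies differ with probability at most $2^n\cdot2^{-34n/8}<2^{-3n}\le2^{-m}$. A union bound over $Q_m$ completes the proof.

(d) A restriction of at most $n/8$ variables can be completed with zeros to a string of $Q_n$ with majority $0$. It can also be completed with ones to a string of $Q_n$ with majority $1$. Thus $\operatorname{fix}(F)>n/8$, and clearly $|F|\ge\operatorname{fix}(F)$.

Now let $F$ be monotone, and eliminate its constant leaves. We show that there are numbers $a,b$ with $ab\le|F|$ such that at most $a$ ones force $F=1$ and at most $b$ zeros force $F=0$. For a leaf, take $a=b=1$. For $F_1\vee F_2$, take $a=\min\{a_1,a_2\}$ and $b=b_1+b_2$, so that $ab\le a_1b_1+a_2b_2$. Conjunctions are dual. Hence $\operatorname{fix}(F)\le\sqrt{|F|}$, which gives $|F|>n^2/64$. ∎

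**Proof of Lemma 7.** Let $d$ be the VC dimension of $\mathcal H$, and let $|I|=N$. By the lemma of Sauer (1972), $\mathcal H$ induces at most $(N+1)^d$ labelings of the points. So at most $(2(N+1)^d)^\ell$ subsets of $I$ occur as cells, over all choices of $h_1,\dots,h_\ell$.

Draw the $z_i$ independently and uniformly from $Q_n$. Fix a cell $J$ with $|J|\ge2^{-\ell-1}N$ and a string $z\in Q_n$. The number of $i\in J$ with $z_i=z$ is binomial, with mean $\mu\ge2^{-n}|J|$. By the Chernoff bound, it is less than $\mu/2$ with probability at most $e^{-\mu/8}\le\exp(-2^{-\ell-n-4}N)$.

The probability that the required property fails is therefore at most
$$2^n\bigl(2(N+1)^d\bigr)^\ell\exp\bigl(-2^{-\ell-n-4}N\bigr).$$
This is less than $1$ once $N$ is large enough in terms of $n$ and $d$. ∎
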